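# A Short Proof of the Sparse-Matrix Principle for ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sparse-matrix principle of Huang (2022b) says that a deep ReLU network can have a sparser interpolation matrix than a three-layer network, and that further layers can make the matrix sparser still. We state both assertions precisely and prove them by solving one linear system: after a layer whose matrix has full row rank, the next layer can produce any nonnegative matrix. The proof covers every finite data set on which an improvement is possible, and reaches the least possible number of nonzero entries. Two independent supplements follow. For networks with narrow inner layers, the optimal sparsities of any two consecutive depths are separated. The polytope-classification theorem behind the original argument is reproved by one formula, with depth smaller by a factor of about $n-1$ in dimension $n$.

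## 1 Introduction

The interpolation matrix of a network records the outputs of its last hidden layer on the data. Huang (2022b) studied how depth affects the zero entries of this matrix, and summarized the effect in the sparse-matrix principle (theorem 10 there). His argument follows groups of points along activation routes, merges each group into one point, and steers that point to a region where the units are inactive. It draws on a classification theorem for polytopes (theorem 8), a theorem on routes with its corollaries (theorem 9), and constructions from Huang (2022a). We know of no other proof of the principle.

We replace this machinery by the identity $\sigma(\Psi\Psi^{-1}B)=B$ for nonnegative $B$. The ingredients are old. The triangular matrix from which we start is that of Zhang et al. (2017), and inverting a hidden-layer matrix to find output weights goes back at least to Sartori and Antsaklis (1991). Here the inversion supplies the weights of another hidden layer.

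The supplements also use known ideas. Section 4 uses the running maximum of Hanin (2017), the counting of affine pieces as in Telgarsky (2015), and the familiar argument that a hierarchy collapses if two adjacent levels agree. Section 5 treats a layer as a projection, as do Kim, Min and Park (2024) for half-spaces and Ewald (2025) for cones. Sums of ReLUs over the facets of a polytope appear in Lee, Mammadov and Ye (2024). Everything that we use is proved below.

### 1.1 Arrangements and Contributions

Section 2 describes the model and gives two elementary lemmas. Section 3 proves the principle (theorem 1) and obtains the block-diagonal matrices sought in the original paper (corollary 1). The proof of the main result is complete at that point.

Section 4 treats a more demanding question, in which the inner layers are narrow and the best networks of two depths are compared (theorem 2). Section 5 proves the classification theorem (theorem 3). Section 6 is a discussion.

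### 1.2 Notes and Notations

1. $\sigma(s)=\max(0,s)$ acts entrywise. A unit is *active* at a point if its output there is positive.
2. The *depth* is the number of hidden layers. A three-layer network has depth 1.
3. $D=\{x_1,\dots,x_{\mathcal C}\}\subset\mathbb R^n$ consists of $\mathcal C$ distinct points. It is in *convex position* if no point lies in the convex hull of the others.
4. $\|A\|_0$ is the number of nonzero entries of a matrix $A$.
5. The output unit is linear, except in section 5.

## 2 Three-layer Networks and Full Rank

### 2.1 Model Description

Each hidden layer applies an affine map followed by $\sigma$. If the last one has $m$ units, the *interpolation matrix* $\Psi$ is the $\mathcal C\times m$ matrix whose entry $\Psi_{ij}$ is the output of its $j$th unit on input $x_i$. To interpolate values $y\in\mathbb R^{\mathcal C}$ is to solve $\Psi\alpha=y$.

The original principle is worded qualitatively. A precise version must require that the networks still interpolate, since the zero matrix is available at every depth.

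**Definition 1.** A network has *full rank* if $\operatorname{rank}\Psi=\mathcal C$, that is, if its output weights can fit every $y$.

For square $\Psi$, this is the nonsingularity that Huang (2022b) seeks. It forces $m\ge\mathcal C$. It also forces the data points to stay distinct in every hidden layer, which gives assumption 5 of that paper. Corollary 1 is a version of the comparison with no rank condition.

### 2.2 Basic Principles

**Lemma 1.** *A full-rank network has distinct columns $\pi(1),\dots,\pi(\mathcal C)$ with $\Psi_{i,\pi(i)}>0$ for all $i$. In particular, $\|\Psi\|_0\ge\mathcal C$.*

*Proof.* Take a nonzero term in the expansion of a nonzero $\mathcal C\times\mathcal C$ minor. ∎

**Lemma 2** (Zhang et al., 2017). *Every $D$ has a full-rank three-layer network with $\mathcal C$ hidden units.*

*Proof.* Choose an affine function $t$ that is positive on $D$ and whose gradient is orthogonal to none of the differences $x_i-x_j$, $i\ne j$. Put $t_i=t(x_i)$ and $t_0=0$, and number the points so that $t_0<t_1<\dots<t_{\mathcal C}$. The units $\sigma(t-t_{j-1})$, $1\le j\le\mathcal C$, give a triangular matrix with positive diagonal. ∎

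## 3 Sparse Solutions of Deep Layers

### 3.1 Main Result

**Theorem 1** (Sparse-matrix principle).

1. *For every $D$ and every $d\ge2$, some network of depth $d$, with $\mathcal C$ units per hidden layer, has $\Psi=I$. Unless $D$ is in convex position, this is strictly sparser than the matrix of every full-rank three-layer network, of any width.*
2. *Take any full-rank network, with matrix $\Psi$, and any integers $\|\Psi\|_0>k_1>\dots>k_r\ge\mathcal C$. One can append $r$ hidden layers, each as wide as the last hidden layer, so that the successive interpolation matrices have rank $\mathcal C$ and exactly $k_1,\dots,k_r$ nonzero entries. The existing hidden layers are unchanged, and every zero entry stays zero.*

*Proof.* Let $\Psi$ have rank $\mathcal C$, and choose $R$ with $\Psi R=I$. For any nonnegative matrix $B$ with $\mathcal C$ rows, append a layer with weight matrix $RB$ and zero biases. The new interpolation matrix is

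$$\sigma(\Psi RB)=\sigma(B)=B. \tag{3.1}$$

**Part 1.** Start from lemma 2 and apply equation 3.1 with $B=I$, a total of $d-1$ times. This gives $\mathcal C$ nonzero entries.

Now take a full-rank three-layer network, and suppose that $x_i$ lies in the convex hull of the other points. An affine function that is positive at $x_i$ is positive at one of those points. So column $\pi(i)$ of lemma 1 has a second nonzero entry, and $\|\Psi\|_0>\mathcal C$.

**Part 2.** Form $B$, of the same size as $\Psi$, by putting $1$ in the positions $(i,\pi(i))$, a number $\varepsilon>0$ in $k_1-\mathcal C$ other positions where $\Psi$ is nonzero, and $0$ elsewhere. As $\varepsilon\to0$, the columns $\pi(1),\dots,\pi(\mathcal C)$ tend to those of $I$. Thus $B$ has rank $\mathcal C$ for small $\varepsilon$. Apply equation 3.1, and repeat with $k_2,\dots,k_r$. ∎

**Remark 1.** The only cases left out are those in which no improvement exists. By lemma 1, no depth gives fewer than $\mathcal C$ nonzero entries. If $D$ is in convex position, a hyperplane cuts each point off from the others, so three layers already give a diagonal matrix.

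**Remark 2.** The gain uses no extra width. Every three-layer competitor in part 1 has at least $\mathcal C$ hidden units.

**Example.** For $D=\{1,2,3\}$ and the units $\sigma(x),\sigma(x-1),\sigma(x-2)$, equation 3.1 is the usual formation of hat functions from ramps:

$$
\begin{bmatrix}1&0&0\\2&1&0\\3&2&1\end{bmatrix}
\begin{bmatrix}1&0&0\\-2&1&0\\1&-2&1\end{bmatrix}=I .
$$

No unit of a first hidden layer can be active at the point $2$ alone.

### 3.2 Block-Diagonal Form

The ideal matrix in Huang (2022b, equation 7.18) is block diagonal with respect to a partition $D=D_1\cup\dots\cup D_N$. This means that each unit is active within one subdomain only.

**Corollary 1.** *For every partition and every $d\ge2$, each nonnegative block-diagonal matrix is the interpolation matrix of a network of depth $d$. If some $x\in D_j$ lies in the convex hull of $D\setminus D_j$, no three-layer network produces such a matrix with the row of $x$ nonzero.*

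*Proof.* The first claim follows from lemma 2 and equation 3.1, with $B=I$ at any intermediate layers. For the second, a first-layer unit active at $x$ is also active at a point of $D\setminus D_j$. ∎

## 4 Solutions of Narrow Layers

Theorem 1 improves a given network. We now show that, with narrow inner layers, one more layer can improve on every network of a given depth.

### 4.1 Model Description

Fix $w\ge\max(n,2)$. Let $s_d(D)$ be the least value of $\|\Psi\|_0$ over full-rank networks of depth $d$ whose first $d-1$ hidden layers have $w$ units each. Units may be identically zero. The last hidden layer, which needs at least $\mathcal C$ units, is unrestricted.

### 4.2 General Results

**Theorem 2.**

1. *For every $D$, we have $s_1(D)\ge s_2(D)\ge\cdots$, and $s_d(D)=\mathcal C$ for $d\ge\mathcal C$.*
2. *If $D$ lies on a line, then $s_d(D)\ge \mathcal C^2/\big(4(w+1)^{d-1}\big)$.*
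3. *For every $d\ge1$, some $D\subset\mathbb R^w$ satisfies $s_d(D)>s_{d+1}(D)=|D|$.*

*Proof.* **Part 1.** Lemma 2 shows that $s_1(D)$ is defined. A new first layer can translate $D$ into the positive orthant, and the next affine map can undo the translation. Hence $s_{d+1}(D)\le s_d(D)$.

With $t$ as in the proof of lemma 2, put

$$\ell_k=2t_kt-t_k^2=t^2-(t-t_k)^2,\qquad g_k=\max(\ell_1,\dots,\ell_k).$$

For $1\le k<\mathcal C$, let layer $k$ compute on $D$ the two values $\sigma(t)=t$ and $\sigma(g_k-\ell_{k+1})$. This is possible by induction: $g_1$ is affine in the input, and $g_{k+1}=\ell_{k+1}+\sigma(g_k-\ell_{k+1})$ is affine in the outputs of layer $k$.

On $D$ we have $g_{\mathcal C}=t^2$. Choose $\delta>0$ with $\delta\le(t_i-t_j)^2$ for all $i\ne j$, and give layer $\mathcal C$ the units

$$\sigma(\delta+\ell_j-g_{\mathcal C})=\sigma\big(\delta-(t-t_j)^2\big),\qquad 1\le j\le\mathcal C. \tag{4.1}$$

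The interpolation matrix is $\delta I$, which is optimal by lemma 1.

**Part 2.** On an interval where the preceding layers are affine, $w$ new units add at most $w$ breakpoints. So the line splits into $r\le(w+1)^{d-1}$ disjoint intervals, on each of which the inputs to the last hidden layer are affine.

Consider an interval with $c$ data points, in their order along the line. The unit assigned by lemma 1 to the $i$th point is active there, and is monotone on the interval. It is therefore active at no fewer than $\min(i,c+1-i)$ points. These numbers sum to $\lfloor(c+1)^2/4\rfloor\ge c^2/4$. Different points have different assigned units. If the intervals contain $c_1,\dots,c_r$ points, the Cauchy–Schwarz inequality gives

$$\|\Psi\|_0\ge\frac14\sum_{\nu=1}^r c_\nu^2\ge\frac{\mathcal C^2}{4r}.$$

**Part 3.** Take a set $D_0\subset\mathbb R^w$ of $\mathcal C>4(w+1)^{d-1}$ collinear points. By parts 1 and 2, there is a least $L$ with $s_L(D_0)=\mathcal C$, and $L\ge d+1$. Choose a network attaining this value, and let $D\subset\mathbb R^w$ be the image of $D_0$ under its first $L-d-1$ hidden layers.

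Full rank gives $|D|=\mathcal C$, and the remaining layers show that $s_{d+1}(D)=\mathcal C$. If $s_d(D)$ were also $\mathcal C$, we could replace those $d+1$ layers by $d$ layers. Then $s_{L-1}(D_0)=\mathcal C$, against the choice of $L$. ∎

**Remark.** On collinear data, depth lowers the optimal number of nonzero entries from at least $\mathcal C^2/4$ to exactly $\mathcal C$.

## 5 Classification via Narrow Layers

Theorem 8 of Huang (2022b) separates the data inside an open polytope with $f$ facets from the data outside, using $f-1$ hidden layers of width $n$. We did not need that theorem above. It too has a short proof, in which each layer handles $n-1$ facets.

**Theorem 3.** *Let $n,f\ge2$, let $a_1,\dots,a_f$ be affine functions on $\mathbb R^n$, and put $P=\{x: a_i(x)>0\text{ for all }i\}$. For every finite $D$ and every integer $q\ge(f-1)/(n-1)$, some network with $q$ hidden layers of $n$ units and one ReLU output is positive on $D\cap P$ and zero on $D\setminus P$.*

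*Proof.* Put $z=a_f$, and arrange the other functions in $q$ groups of $n-1$, with repetitions if needed. Subtract a small positive constant from every function. Then all are positive on $D\cap P$, while at each point of $D\setminus P$ at least one is negative. These finitely many strict inequalities survive a small generic perturbation of the coefficients. We may therefore assume that each group $u=(u_1,\dots,u_{n-1})$, together with $z$, is an affine coordinate system of $\mathbb R^n$.

In these coordinates, for $K>0$, define

$$T(u,z)=\Big(\sigma(u),\ z-K\sum_i\sigma(-u_i)\Big). \tag{5.1}$$

On a finite set, $T$ is an affine function of the outputs of the $n$ units

$$\sigma(u_1),\ \dots,\ \sigma(u_{n-1}),\qquad \sigma\Big(M+z+K\sum_i u_i\Big).$$

Indeed, the last unit is active throughout the set for large $M$, and $u_i-\sigma(u_i)=-\sigma(-u_i)$. The affine function can be absorbed into the following layer, so $T$ costs one hidden layer.

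The map $T$ fixes every point with $u\ge0$ and never increases $z$. For large $K$, it sends every point of the finite set having some $u_i<0$ into $\{z<0\}$.

Apply these maps for the $q$ groups in turn, choosing $K$ and then $M$ for the current image of $D$. Points of $D\cap P$ never move, so they keep $z>0$. Any other point either starts with $z<0$, or stays fixed until the first group containing a function negative at it, and then acquires $z<0$. In both cases $z$ stays negative. The output unit $\sigma(z)$ gives the classification. ∎

**Remark.** The choice $q=f-1$ is the original statement. The condition $n\ge2$, not stated there, is necessary. A network of width one computes a monotone function, so it cannot classify $D=\{-2,0,2\}$ according to $P=(-1,1)$.

## 6 Discussion

The sparse-matrix principle comes from a contrast between two facts. A first-layer unit is active on a half-space, so it cannot isolate a point in the convex hull of the others. After a full-rank layer the data are linearly independent, so the next layer can take any nonnegative values on them. Neither fact needs activation routes, the merging of points, or a region where all units vanish.

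Like the original principle, these results concern the existence of weights. They do not say whether training finds them.
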